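# NON MONOTONE RANDOM COORDINATE SEARCH WITH BOUNDED MEMORY: NEARLY GLOBAL MINIMA OF LARGE, SPARSE, PLATEAU FREE PROBLEMS WITH SMALL SEPARATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** A non monotone algorithm accepts any trial point whose value lies below an upper bound that never increases. We prove that this device suffices for approximate global minimization, with a memory independent of the dimension $n$. Let $f$ be a function on the unit cube that is 1-Lipschitz in each variable and, in a quantitative sense, has no plateaus. Suppose its variables interact through a graph of bounded degree that splits into pieces of size at most $k$ when $\epsilon n$ vertices are removed. If $n$ and the memory $q$ exceed $\exp((k/\epsilon)^C)$, random coordinate search from a random start finds a value within $3\epsilon n$ of the global minimum in $\mathrm{poly}(q)\,n$ evaluations. For fixed $q$ the failure probability is exponentially small in $n$. The result covers the periodic, maximum, average and great deluge rules. The monotone counterpart can fail, and an exponential cost in $k$ is unavoidable for this search.

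**keywords:** Non Monotone, Global Optimization, Direct Search, Great Deluge.

## 1. Introduction

We want to approximate the *global* minimum value $f^*$ of a non convex function $f$ on $\Omega=[0,1]^n$ from function values alone. García-Palomares [11] describes non monotone algorithms by a sequence of upper bounds $\varphi_t\ge f(x_t)$. Apart from a forcing term, a trial point $z$ replaces the iterate $x_t$ when

$$f(z)\le\varphi_t. \tag{1}$$

Four familiar rules have this form. Each starts from $\varphi_0=f(x_0)$ and has a *memory* $q$.

- **Periodic** [11, Remark 11]: the bound is reset to the current value after every $q$ successful iterations, and is constant otherwise. This is also known as step counting hill climbing [2].
- **Maximum** [13]: $\varphi_t=\max\{f(x_s): s\ge0,\ t-q<s\le t\}$.
- **Average** [21], with constant weight: $\varphi_{t+1}=(1-q^{-2})\varphi_t+q^{-2}f(x_{t+1})$.
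- **Great deluge** [8], kept above the current value: $\varphi_{t+1}=\max\{f(x_{t+1}),\varphi_t-\tau/q\}$, where $\tau$ is the step size.

One motivation given in [11], following [19], is that such algorithms can escape from local minima. The published guarantees that we know for general non convex problems concern stationary points, for instance [3, 7, 12]. There is an evident obstacle to proving more. The bound never rises, so a basin that has closed around the iterate stays closed. Simulated annealing, in contrast, can always climb [14]. Analyses of related threshold methods assume exact sampling from the level sets [20], or good expansion of their components [6].

This paper proves a global guarantee with no such assumption. We consider sparse Lipschitz functions without plateaus, a random start, and large $n$. On any interaction graph of bounded degree, a memory independent of $n$ leads random coordinate search, in $O(n)$ evaluations, to a point where almost no block of $k$ variables in a prescribed family can be improved appreciably, even by global minimization over the block (Theorem 8). On graphs with small separators, such as planar graphs and lattices, such a point is nearly a global minimizer (Theorem 9). The start may be drawn from a small cube at a bad local minimizer.

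Algorithms that are given a decomposition of the graph have long achieved such approximations [17]. Here the algorithm knows nothing about the graph. It succeeds because variables that are not at the bottom of their wells can descend, lend the saved amount to a block that must climb, and then return. The main task is to show that this reserve is not exhausted too early.

Several ideas are borrowed. The slack $\varphi_t-f(x_t)$ acts like the demon of Creutz [4]. Entropy has been used to study Markov chains at a prescribed temperature without any mixing estimate [16, 18], although our process has no temperature and its iterates are not a Markov chain. We also use path comparison [5], small set eigenvalues [10] and Han's inequality [15].

Section 2 describes the algorithm and proves the guarantees. Section 3 gives a lower bound, compares the algorithm with monotone search and simulated annealing, and collects some remarks.

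Subscripts denote iterations and superscripts denote components. The point $x[j\leftarrow u]$ is $x$ with $x^j$ replaced by $u$, and $e_j$ is the $j$-th coordinate vector. We write $a_\pm=\max(\pm a,0)$, and $1_A$ is the indicator of $A$. Logarithms are natural.

## 2. Non monotone algorithms

*Table 1.* **Non Monotone Coordinate Search**

```
Input: 0 < τ ≤ 1, memory q, random x_0           φ_0 = f(x_0)
FOR t = 0, 1, 2, ...
    Draw j uniformly in {1,...,n}, s uniformly in [-τ, τ]
    z = x_t + s e_j                              trial point
    IF z ∈ Ω AND f(z) ≤ φ_t
        x_{t+1} = z                              successful iteration
    ELSE
        x_{t+1} = x_t
    Choose φ_{t+1}                               satisfying A5
```

We study the algorithm of Table 1 under the following assumptions.

**A1:** $f$ is a sum of element functions. The graph $G$, in which two variables are *adjacent* if they occur in a common element, has degree at most $d$.

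**A2:** $|f(x)-f(y)|\le\|x-y\|_1$.

**A3:** There are $\kappa\ge1$ and $0<\alpha\le1$ such that, for all $x,j$ and every interval $I$, the set $\{u\in[0,1]:f(x[j\leftarrow u])\in I\}$ has measure at most $\kappa|I|^\alpha$.

**A4:** $x_0$ has a density bounded by $r^{-n}$, where $0<r\le1$.

**A5:** $\varphi_0=f(x_0)$, and $\varphi_t$ is a measurable function of $x_0$ and the earlier trials. Call iteration $t$ *tight* if $\varphi_t<f(x_t)+\tau$.

a) $f(x_t)\le\varphi_t$ and $\varphi_{t+1}\le\varphi_t$.

b) Among any $q$ consecutive iterations, the bounds at the tight ones lie in the union of two intervals of length $\tau$.

c) Let $0<\eta\le\tau$. If at least $q^2$ of the iterations $t,\dots,t'-1$ are successful, and $f(x_s)\le\varphi_t-\eta$ for $t<s\le t'$, then $\varphi_{t'}\le\varphi_t-\eta/2$.

Assumption **A2** fixes the scale of $f$, and **A3** excludes plateaus (see Remark 12). The uniform law on any cube of side $r$ in $\Omega$ satisfies **A4**. Assumption **A5** says that the bound is lowered patiently, but is lowered.

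**LEMMA 1** *Under **A2**, the four rules of Section 1 satisfy **A5**.*

Proof: Part a) is immediate. For b), the periodic bound takes at most two values in $q$ consecutive iterations, and the great deluge bound falls by at most $\tau$. For the other rules, let $t$ be the first tight iteration of the group. The maximum bound stays at least $f(x_t)>\varphi_t-\tau$ for the rest of the group. For the average rule, $\varphi_{t+s}-f(x_{t+s+1})\le(s+2)\tau$, so the bound falls by at most $q^{-2}\sum_{s=0}^{q-2}(s+2)\tau\le\tau$.

Under the hypothesis of c), the periodic, maximum and great deluge rules give $\varphi_{t'}\le\varphi_t-\eta$. The average rule gives $\varphi_{t'}\le\varphi_t-\eta+(1-q^{-2})^{q^2}\eta\le\varphi_t-\eta/2$. ■

We often use the following consequence of **A1** and **A2**, which we call *locality*. The increment $f(x[j\leftarrow u])-f(x)$ depends only on $u$, $x^j$ and the variables adjacent to $j$. It is 1-Lipschitz in $u$ and in $x^j$, and 2-Lipschitz in each adjacent variable. Increments of disjoint, mutually non adjacent sets of variables add up.

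Fix an integer $k\ge1$ and $0<\epsilon\le1/2$. Fix also *blocks* $B_1,\dots,B_n$, each with at most $k$ variables, such that every variable belongs to $B_i$ for at most $k$ indices $i$. Put

$$\Delta_i(x)=f(x)-\min\{f(y):y\in\Omega,\ y=x\text{ outside }B_i\}.$$

We call $x$ **stable** if $\Delta_i(x)\ge\epsilon$ for fewer than $\epsilon n$ indices $i$. Our first aim is to show that the algorithm visits a stable point.

The proof uses the following constants. Let

$$m=\lceil k/\epsilon\rceil,\quad \ell=k+m,\quad \sigma=\frac{\epsilon}{4\ell},\quad b=4+\log\frac1{r\sigma^2},\quad N=\lceil2/\tau\rceil.$$

Define $\theta$ by $4N\kappa(4\theta)^\alpha=e^{-4(d+1)(b+3)}$, which implies $\theta\le\tau/32$. Let

$$w=\lceil\ell/\theta\rceil,\qquad M=2w+N\ell,\qquad p_0=\Big(\frac{\theta}{8(d+1)}\Big)^w\Big(\frac\tau{16}\Big)^{N\ell},$$

$$q_0=\lceil\exp((k/\epsilon)^C)\rceil,\qquad h=q_0^{-2},\qquad\delta=q_0^{-1/2},\qquad c=\frac{p_0\,\sigma^\ell}{32M^2\ell\log(1/h)}.$$

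The numbers $1/\sigma$, $1/\theta$, $M$ and $\log(1/p_0)$ are bounded by a power of $k/\epsilon$ whose exponent depends only on $d,\alpha,\kappa,r,\tau$. Hence $1\ge c\ge\exp(-(k/\epsilon)^{C'})/\log q_0$, with $C'$ independent of $C$. We can therefore fix $C=C(d,\alpha,\kappa,r,\tau)$ so large that

$$k(d+1)h\le\min(\theta,\sigma),\qquad(d+1)q_0h\le\delta,\qquad q_0\ge\max\{4(d+1)^2(\ell+w),\ 40\kappa/\tau\}, \tag{2}$$

$$\frac{4h+\kappa(4\delta)^\alpha}{2\tau}\le\frac c2,\qquad 30\,\delta\log q_0\le\frac c4. \tag{3}$$

Lemmas 2–7 assume **A1–A5** and $n,q\ge q_0$.

For the analysis only, divide $\Omega$ into cells of side $h$. Let $X$ be the grid of their centers, and let $\bar x$ be the center of the cell of $x$. Let $\pi$ be the uniform law on $X$, and $\|\cdot\|$ the norm of $L^2(\pi)$. If $h\le\lambda\le1/2$, then at least a fraction $\lambda/2$ of the grid values of a variable lie within $\lambda$ of any given $u\in[0,1]$.

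Variable $j$ is *excited* at $x\in X$ if $f(x[j\leftarrow u])\le f(x)-3\theta$ for some $u\in[0,1]$ with $|u-x^j|\le\tau/2$. We call such a $u$ a witness. The point $x$ is *warm* if at least $n/(2(d+1))$ variables are excited, and *cold* otherwise.

**LEMMA 2** *The cold points have $\pi$-measure at most $e^{-2(b+3)n}$.*

Proof: Choose a set $I$ of at least $n/(d+1)$ mutually non adjacent variables, and condition on all the others. By locality, the events "$j$ is not excited", $j\in I$, are independent.

Divide $[0,1]$ into $N$ intervals of length at most $\tau/2$. In each interval, the grid values at which $j$ is not excited give function values within $3\theta$ of the minimum over that interval. On the cells of these grid values, $f$ ranges over an interval of length at most $3\theta+h\le4\theta$. By **A3**, each event has probability at most $\beta=N\kappa(4\theta)^\alpha$.

At a cold point more than half of the events occur. This has probability at most $2^{|I|}\beta^{|I|/2}\le(4\beta)^{n/(2(d+1))}=e^{-2(b+3)n}$. ■

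Let $K_a=\{x\in X:f(x)\le a\}$. Two grid points are *linked* if they differ in exactly one variable, by at most $\tau-h$. Let $P_a$ be the symmetric stochastic matrix on $X$ whose off diagonal entries are $h/(2\tau n)$ for linked points of $K_a$, and zero otherwise. For $g:X\to\mathbb R$,

$$\mathcal E_a(g):=\langle g,(I-P_a)g\rangle=\frac1{4\tau n}\sum_{j=1}^nD_j,$$

where $D_j$ is the expectation of $(g(x)-g(y))^2\,1\{x,y\in K_a\text{ are linked}\}$ when $x\sim\pi$ and $y$ is obtained by redrawing $x^j$ uniformly.

Draw an index $i$ uniformly and, independently, a uniform set $J$ of $m$ variables. Put $S=B_i\cup J$. Then $|S|\le\ell$, and each variable lies in $S$ with probability at most $\ell/n$. The next lemma says that at warm points, single steps can imitate an arbitrary change of the variables in $S$, at a cost independent of $n$.

**LEMMA 3** *Let $x\sim\pi$ be independent of $S$, and obtain $y$ by redrawing the variables in $S$ uniformly on the grid. For all $a$ and $g$,*

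$$\mathbb E\big[(g(x)-g(y))^2\,1\{x\text{ is warm};\ x,y\in K_a\}\big]\le\frac{4M^2}{p_0}\,\mathcal E_a(g).$$

Proof: Draw independent uniform indices $j_1,\dots,j_w$. When they are distinct and outside $S$, build a path from $x$ to $y$ in three stages.

1. Replace $x^{j_1},\dots,x^{j_w}$ in turn by fresh uniform grid values.
2. Replace each variable $j\in S$ by $N-1$ fresh values in succession, and then by $y^j$.
3. Restore the original values of $j_1,\dots,j_w$ in turn.

The path has at most $M$ steps. Call it *admissible* if it is defined, stays in $K_a$, and its consecutive points are equal or linked.

Fix $S$ and $x,y\in K_a$ with $x$ warm. We claim that the path is admissible with probability at least $p_0$. Require each $j_s$ to be excited at $x$, and neither equal nor adjacent to a variable of $S$ or to an earlier index. By (2), at least $n/(4(d+1))$ choices are available each time. Require its fresh value to be within $\theta$ of a witness. In stage 2, require the fresh values to be within $\tau/8$ of the successive points that divide the segment from $x^j$ to $y^j$ into $N$ equal parts. These requirements hold with probability at least $p_0$.

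When they hold, every step has length at most $3\tau/4\le\tau-h$. By locality, each step of stage 1 lowers $f$ by at least $2\theta$, so the total decrease is at least $\ell$. By **A2**, $f\le f(x)\le a$ throughout stage 2. By locality again, each step of stage 3 raises $f$, and the last value is $f(y)\le a$. This proves the claim.

On an admissible path, $(g(x)-g(y))^2$ is at most $M$ times the sum of the squared increments of $g$. Now condition only on $S$ and on indices that are distinct and outside $S$. Every step, including those of stage 3, starts from a point with law $\pi$ and gives one variable $j$ an independent uniform value. Its expected squared increment on admissible paths is therefore at most $D_j$. Averaging over $S$ and the indices, $p_0$ times the left side of the lemma is at most

$$M(2w+N\ell)\frac1n\sum_jD_j\le4M^2\mathcal E_a(g).\quad■$$

Let $U$ be the set of warm grid points $x$ with $\Delta_i(x)\ge\epsilon/2$ for at least $\epsilon n$ indices $i$. Small subsets of $U$ lose a fixed fraction of their mass in a single step.

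**LEMMA 4** *If $A\subset U\cap K_a$ and $\pi(A)\le e^{-bn}$, then $1_AP_a1_A$ has norm at most $1-c$.*

Proof: The matrix is symmetric and non negative. It thus suffices to prove $\mathcal E_a(g)\ge c$ for $g\ge0$ supported on $A$ with $\|g\|=1$. Let $x$ have law $\nu=g^2\pi$, independently of $i$ and $J$. Write $[g^2]_J$ for the average of $g^2$ over the variables in $J$, and put

$$Y=\log\frac{g(x)^2}{[g^2]_J(x)},\qquad Z=\log\frac{[g^2]_J(x)}{[g^2]_S(x)},\qquad L=\log(8\sigma^{-\ell}).$$

The Shannon entropy of $x$ satisfies $H(x)\le\log|A|\le n\log(1/h)-bn$. By the chain rule, the entropy of the variables in $J$ given the others is at most $\sum_{j\in J}H(x^j\mid x^1,\dots,x^{j-1})$. The average of this sum over $J$ is $(m/n)H(x)$. Hence

$$\mathbb EY\ge m\log(1/h)-\frac mnH(x)\ge bm.$$

For fixed $i$ and $J$, the quantity $Z$ does not depend on the variables in $J$. Therefore

$$\nu(Z\le-s)=\pi\big([g^2]_J\,1\{[g^2]_J\le e^{-s}[g^2]_S\}\big)\le e^{-s},$$

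and so $\mathbb EZ_-\le1$.

Call $i$ *good* if $\Delta_i(x)\ge\epsilon/2$. Given $x$ and $J$, this has probability at least $\epsilon$. Since $\ell\le2m$ and $m\ge2$, we have $bm-L\ge4m-\log8\ge2m$. It follows that

$$\mathbb E\big[1\{i\text{ good}\}(Y+Z-L)_+\big]\ge\epsilon\,\mathbb E(Y-L)_+-1\ge2\epsilon m-1\ge1.$$

On the other hand, $Y+Z\le\ell\log(1/h)$ always. Thus the event

$$i\text{ is good and }\ [g^2]_S(x)<\tfrac18\sigma^\ell g(x)^2 \tag{4}$$

has probability at least $1/(\ell\log(1/h))$.

Suppose (4) holds, and obtain $y$ by redrawing the variables in $S$. Some $x'\in\Omega$ agrees with $x$ outside $S$ and has $f(x')\le a-\epsilon/2$. If each redrawn value is within $2\sigma=\epsilon/(2\ell)$ of the corresponding component of $x'$, then $y\in K_a$. So $y\in K_a$ with probability at least $\sigma^\ell$. By Markov's inequality, $g(y)>g(x)/2$ has probability at most $\sigma^\ell/2$. The expectation over $y$ of $(g(x)-g(y))^2\,1\{y\in K_a\}$ is then at least $\sigma^\ell g(x)^2/8$.

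The left side of Lemma 3 is consequently at least $\sigma^\ell/(8\ell\log(1/h))$. This gives $\mathcal E_a(g)\ge c$. ■

The bounds depend on the whole history. We deal with this by showing that they carry little information.

**LEMMA 5** *There are numbers $\psi_t$, each determined before trial $t$, and a symmetric non negative matrix $R$ of norm at most $c/2$, with the following properties.*

1. *Both $\bar x_t$ and $\bar x_{t+1}$ lie in $K_{\psi_t}$. Given the past, $\bar x_{t+1}=y$ has probability at most $(P_{\psi_t}+R)(\bar x_t,y)$.*
2. *For each $t_0$, the sequence $(\psi_{t_0},\dots,\psi_{t_0+n-1})$ belongs to a deterministic list of at most $e^{cn/4}$ sequences.*

Proof: Write $\lceil a\rceil_\delta$ for $a$ rounded up to a multiple of $\delta$. Let $\psi_t'=\lceil\varphi_s\rceil_\delta$, where $s\le t$ is the last tight iteration. If there is none, let $\psi'_t=\lceil\max f+\tau\rceil_\delta$. This sequence is non increasing, and both $f(x_t)$ and $f(x_{t+1})$ are at most $\psi_t'$.

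Let $\omega(x)=f(\bar x)-f(x)$. By locality, changing one variable changes $\omega$ by at most $(d+1)h$. Let $\psi_t''=\lceil\omega(x_s)\rceil_\delta+\delta$, where now $s\le t$ is the last multiple of $q_0$. By (2),

$$\psi_t''-3\delta\le\omega(z)\le\psi_t''$$

when $z=x_t$, and when $z\in\Omega$ is the trial point of iteration $t$. Put $\psi_t=\psi'_t+\psi''_t$. Then $\bar x_t,\bar x_{t+1}\in K_{\psi_t}$.

Let $R(x,y)=h/(2\tau n)$ if $x$ and $y$ differ in exactly one variable, by an amount in $(\tau-h,\tau+h)$. Let $R(x,x)=\kappa(4\delta)^\alpha/(2\tau)$, and let the other entries be zero. By (3), the row sums are at most $c/2$.

The trial falls in a given cell other than the current one with probability at most $h/(2\tau n)$. Equality holds if its center is linked to $\bar x_t$, and the probability is zero at distance $\tau+h$ or more. This proves part 1 for $y\ne\bar x_t$.

The probability that $\bar x_{t+1}=\bar x_t$ exceeds $P_{\psi_t}(\bar x_t,\bar x_t)$ by at most the probability of rejecting a trial $z\in\Omega$ with $f(\bar z)\le\psi_t$. Such a rejection forces $t$ to be tight, and then

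$$\varphi_t<f(z)\le\psi_t-\omega(z)\le\varphi_t+4\delta.$$

By **A3**, this has probability at most $R(\bar x_t,\bar x_t)$. Part 1 follows.

For part 2, cover the $n$ iterations by at most $2n/q_0$ groups of $q_0\le q$ consecutive ones. By **A5** b), each group contributes at most $6/\delta$ values of $\psi'$. Counting the initial value, $\psi'$ takes at most $V=13n\delta$ values. Since $\max f-f^*\le n$, these lie among at most $4n/\delta$ fixed multiples of $\delta$. A monotone sequence is determined by its set of values and its set of change times. Each of these two sets can be chosen in at most $(4en/(\delta V))^V\le q_0^V$ ways.

Since $|\omega|\le nh/2$, the initial value of $\psi''$ has at most $nh/\delta+2\le3^{n/q_0}$ possibilities. It is updated at most $2n/q_0$ times, each time by $0$ or $\pm\delta$. By (3), the list has size at most

$$q_0^{2V}\,27^{n/q_0}\le\exp(30n\delta\log q_0)\le e^{cn/4}.\quad■$$

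Let $\zeta$ be the first $t$ with $\bar x_t\notin U$. We now show that the algorithm is very unlikely to leave $U$ by becoming cold.

**LEMMA 6** *For each $t$, the probability that $\zeta=t$ and $\bar x_t$ is cold is at most $e^{-2n}$.*

Proof: Let $\rho_t(y)=\Pr(\bar x_t=y,\ \zeta>t)/\pi(y)$. Fix $t_0$ and a sequence $(a_0,\dots,a_{n-1})$ from the list of Lemma 5. For $0\le s\le n$ put

$$g_s(y)=\Pr\big(\bar x_{t_0+s}=y,\ \zeta>t_0+s,\ \psi_{t_0+v}=a_v\text{ for }0\le v<s\big)/\pi(y).$$

These functions are supported on $U$ and have mean at most 1. With $a=a_s$, Lemma 5 gives

$$g_{s+1}\le1_{U\cap K_a}(P_a+R)(1_{K_a}g_s).$$

Let $A$ be the part of $U\cap K_a$ where $g_s$ or $g_{s+1}$ exceeds $2e^{bn}$. Then $\pi(A)\le e^{-bn}$. Outside $A$, both $g_{s+1}$ and $1_{K_a}g_s$ are at most $2e^{bn}$. By Lemma 4,

$$\|g_{s+1}\|\le\|1_AP_a1_Ag_s\|+\|Rg_s\|+4e^{bn}\le(1-c/2)\|g_s\|+4e^{bn}.$$

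Iterating from $g_0=\rho_{t_0}$ and summing over the list, we obtain

$$\|\rho_{t_0+s}\|\le e^{cn/4}\big(e^{-cs/2}\|\rho_{t_0}\|+4ne^{bn}\big),\qquad0\le s\le n. \tag{5}$$

Put $W=8ne^{(b+1/4)n}$. By **A4**, $\|\rho_0\|\le r^{-n}\le W$. By (3) and $n\ge q_0$, we have $e^{-cn/4}\le1/2$. So (5) with $s=n$ shows inductively that $\|\rho_t\|\le W$ when $t$ is a multiple of $n$. Applying (5) once more gives $\|\rho_t\|\le2e^{n/4}W$ for all $t$.

Every transition is dominated by $I+P_{\max f}+R$, which has norm at most 3. The density of $\bar x_t$ on the event $\zeta\ge t$ therefore has norm at most $6e^{n/4}W\le e^{(b+1)n}$, since $n\ge40$. This bound also holds for $t=0$. The Cauchy–Schwarz inequality and Lemma 2 bound the required probability by $e^{(b+1)n}e^{-(b+3)n}$. ■

**LEMMA 7** *Let $T=q^{11/\alpha}n$. Then $\Pr(\zeta>T)\le e^{-2n}$.*

Proof: Suppose $\bar x_t$ is warm. If the trial moves an excited variable to within $\theta$ of a witness, locality gives

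$$f(z)-f(x_t)\le-3\theta+\theta+(d+1)h\le-\theta.$$

So before time $\zeta$, each iteration lowers $f$ by at least $\theta$ with conditional probability at least $p=\theta/(4(d+1))$.

Let $Q=\lceil8q^2/p\rceil+1$ and $\eta=\min\{\theta,(\tau/(2\kappa Q))^{1/\alpha}\}$. Divide the run into rounds of $Q$ iterations. Call the round starting at $t$ *productive* if $\zeta\le t+Q$ or $\varphi_{t+Q}\le\varphi_t-\eta/2$.

If $\zeta>t$, the first iteration of the round lowers $f$ by at least $\theta$ with probability at least $p$. Given this, consider two events.

- Some later trial of the round has its value in $(\varphi_t-\eta,\varphi_t]$. By **A3**, this has probability at most $Q\kappa\eta^\alpha/(2\tau)\le1/4$.
- We have $\zeta>t+Q$, and fewer than $q^2$ iterations of the round are successful. By comparison with a binomial variable of mean at least $8q^2$, this has probability at most $1/4$.

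If neither occurs, the round is productive by **A5** c). Thus each round is productive with conditional probability at least $p/2$.

Take $\lceil32n/(p\eta)\rceil$ rounds. By the Chernoff bound, more than $8n/\eta$ of them are productive, except with probability $e^{-2n}$. If $\zeta$ came after these rounds, at most $2n/\eta$ could be productive, because the bound falls by at most $n$ in total.

Finally, (2) gives $q\ge\max(1/p,40\kappa/\tau)$. Hence $Q\le q^4$ and $1/\eta\le q^{5/\alpha}$, and the rounds take at most $q^{6+5/\alpha}n\le T$ iterations. ■

**THEOREM 8 (BLOCK STABILITY)** *Assume **A1–A5**. There is $C=C(d,\alpha,\kappa,r,\tau)$ such that the following holds for every $k\ge1$, every $0<\epsilon\le1/2$ and every family of blocks as above. If $n,q\ge\exp((k/\epsilon)^C)$, the algorithm visits a stable point within $T=q^{11/\alpha}n$ iterations with probability at least $1-(T+2)e^{-2n}$.*

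Proof: By Lemmas 6 and 7, with that probability $\zeta\le T$ and $\bar x_\zeta$ is warm. Since $\bar x_\zeta\notin U$, fewer than $\epsilon n$ indices have $\Delta_i(\bar x_\zeta)\ge\epsilon/2$. The function $\Delta_i$ depends on at most $k(d+1)$ variables and is 2-Lipschitz in each. By (2), $|\Delta_i(x_\zeta)-\Delta_i(\bar x_\zeta)|\le k(d+1)h\le\epsilon/2$. Hence $x_\zeta$ is stable. ■

### 2.1 Global minimization

When $G$ has small separators, stable points are nearly optimal.

**THEOREM 9 (GLOBAL MINIMUM)** *Assume **A1–A5**, and let $0<\epsilon\le1/2$. Suppose that the removal of at most $\epsilon n$ vertices from $G$ leaves components of at most $k$ vertices. If $n,q\ge\exp((k/\epsilon)^C)$, with $C$ as in Theorem 8, and $T=q^{11/\alpha}n$, then*

$$\Pr\Big(\min_{t\le T}f(x_t)\le f^*+3\epsilon n\Big)\ge1-(T+2)e^{-2n}.$$

Proof: Let $B_i$ be the component containing $i$, and let $B_i$ be empty if $i$ was removed. By Theorem 8 it suffices to bound $f$ at a stable point $x$.

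Let $y$ agree with $x$ on the removed variables and with a global minimizer elsewhere. By **A2**, $f(y)\le f^*+\epsilon n$. By locality, $f(x)-f(y)$ is at most the sum of the $\Delta_i(x)$, taken once for each component. The terms smaller than $\epsilon$ contribute at most $\epsilon n$. Each other term is at most the size of its component, and by stability these sizes add up to less than $\epsilon n$. ■

Planar graphs admit $k=O(\epsilon^{-2})$ [17]. Subgraphs of the lattice $\mathbb Z^D$ admit $k=\lceil D/\epsilon\rceil^D$, by removal of suitably shifted, equally spaced hyperplanes. On any class where $k$ is polynomial in $1/\epsilon$, Theorem 9 gives, for large $q\le n$ and with high probability,

$$\min_{t\le T}f(x_t)-f^*\le\frac{n}{(\log q)^\gamma}. \tag{6}$$

Here $\gamma>0$ depends only on the class and on $d,\alpha,\kappa,r,\tau$.

## 3. Lower bounds and implementation remarks

We first show that no rule for the bound can remove the exponential cost in $k$.

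**THEOREM 10** *Let $k$ be large and $1\le s\le n/k$. There is a function satisfying **A1–A3**, with $d=100$, $\alpha=1/2$ and an absolute $\kappa$, whose graph consists of $s$ components of size $k$ and isolated vertices, and which has the following property. Use the trials of Table 1 with $\tau=1$, a uniform start in $\Omega$, and any acceptance rule that accepts every descent. With probability at least $1-4k\,2^{-k/400}$,*

$$f(x_t)\ge f^*+10^{-5}sk\qquad\text{for all }t\le2^{k/400}n.$$

Proof: For large $k$ there is a 100-regular graph on $k$ vertices whose second adjacency eigenvalue is at most 20 [9]. Take $s$ copies of it as the components. Let $\chi(u)=(1000u-999)_+$ and

$$10^5f(x)=\sum_j\big[(x^j)^2+44\chi(x^j)\big]-\sum_{\{i,j\}\text{ edge}}\chi(x^i)\chi(x^j).$$

Assumption **A2** holds. So does **A3**, because on each coordinate line $10^5f$ consists of two monic quadratic pieces.

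Fix a component, with adjacency matrix $\Gamma$, and let $S$ be the set of its variables that exceed $0.999$. Suppose $|S|\le k/100$. Every vector $v$ supported on $S$ satisfies

$$v^T\Gamma v\le(100|S|/k+20)\,v^Tv\le21\,v^Tv.$$

Taking $v^j=\chi(x^j)$ shows that the component contributes at least 0 to $10^5f$. It contributes $-5k$ when all its variables equal 1. Taking $v=1_S$ shows that at least half of the variables in $S$ have at most 42 neighbors in $S$. Moving any of these into $[0,0.999]$ is a descent.

Given that the trial selects this component, $|S|$ therefore increases with probability at most $1/2000$. If $k/200\le|S|\le k/100$, it decreases with probability at least $1/1000$, so $2^{|S|}$ has non positive drift. Below this range the drift is at most $2^{k/200}$ per selection. Initially $\mathbb E\,2^{|S|}=1.001^k\le2^{k/200}$.

Stop when $|S|$ first exceeds $k/100$. By Markov's inequality, this happens within $t\le2^{k/400}n$ iterations with probability at most $(1+tk/n)2^{-k/200}\le2k\,2^{-k/400}$. By Markov's inequality again, with the stated probability it happens in at most half of the components. Each of the others stays at least $5\cdot10^{-5}k$ above its minimum. ■

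The case $s=1$, $k=n$ shows that Theorem 9 needs a hypothesis on $G$ beyond bounded degree.

Now take $s=\lfloor n/k^2\rfloor$, with $k$ a large multiple of $\log q$. For every $\epsilon$, this graph splits into pieces of size at most $1/\epsilon$ after the removal of at most $\epsilon n$ vertices. The error after $q^{11/\alpha}n$ iterations is at least of order $n/\log q$. So on this class of graphs, (6) is sharp up to the value of $\gamma$.

We next compare with monotone search and simulated annealing. The periodic and maximum rules use only comparisons. Their iterates, and hence Theorem 9, are unaffected if the algorithm sees a strictly increasing function of $f$ instead of $f$. Burke and Bykov [1] stressed this kind of scale independence as a practical advantage over annealing. Part 3 below proves such an advantage for an extreme rescaling.

**THEOREM 11** *For even $n$, let*

$$f(x)=\frac14\sum_{j=1}^{n/2}F(x^{2j-1},x^{2j}),\qquad F(u,v)=u^2+v^2+u+v-5uv.$$

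*Fix $\tau\in(0,1]$.*

1. *Theorem 9 applies with $k=2$ and every $\epsilon\in(0,1/2]$, for a uniform start in $\Omega$ or in $[0,1/5]^n$.*
2. *Monotone coordinate search started in $[0,1/5]^n$ has $f(x_t)\ge f^*+n/8$ for all $t$, whatever its steps.*
3. *Apply Metropolis annealing to $-\exp(-e^nf)$, with the trials of Table 1, a uniform start in $\Omega$, and any prescribed non increasing sequence of positive temperatures. With probability tending to 1 as $n\to\infty$, we have $f(x_t)\ge f^*+n/400$ for all $t\le e^{n/500}$.*

Proof: Assumptions **A1–A3** hold with $d=1$, $\kappa=4$ and $\alpha=1/2$, which proves part 1.

We have $F=(u-v)^2+u+v-3uv\ge-1=F(1,1)$. Call a pair *trapped* if it lies in $[0,1/5]^2$, where $F\ge0$. If one variable of a pair is at most $1/5$, then $F$ is strictly increasing in the other on all of $[0,1]$. So monotone coordinate steps never release a trapped pair. Each trapped pair contributes at least $1/4$ to $f-f^*$, which proves part 2.

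For part 3, write the temperatures as $\exp(-e^na_t)$, with $a_t$ non decreasing, and put $\eta=3ne^{-n}$. Run in parallel, with the same draws, the *free walk* that accepts every trial in $\Omega$. Its law is uniform at all times. At each iteration consider four events.

- The free walk has fewer than $n/100$ trapped pairs. By the Chernoff bound, this has probability at most $e^{-n/400}$.
- The free walk has a value within $\eta$ of $a_t$. By **A3**, this has probability at most $4\sqrt{2\eta}$.
- Annealing has $f(x_t)\ge a_t+\eta$ and rejects a trial in $\Omega$. This has probability at most $e^{-3n}$.
- Annealing has $f(x_t)\le a_t-\eta$ and accepts an ascent. Treating ascents below and above $\eta$ separately, this has probability at most $2\sqrt\eta/\tau+\exp(1-e^{3n})$.

With probability tending to 1, none of these occurs up to time $e^{n/500}$. Annealing then follows the free walk until the first time $f(x_t)\le a_t-\eta$, and is monotone from then on. At least $n/100$ pairs are trapped throughout. ■

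**REMARK 12** *Suppose that on each coordinate line $f$ is a polynomial of some degree $s$ with $1\le s\le s_0$, and with leading coefficient at least $\lambda>0$ in modulus. Then $|f-a|\le\eta$ forces the variable to lie within $(\eta/\lambda)^{1/s}$ of a root of $f-a$. So **A3** holds with $\alpha=1/s_0$. After scaling to a box, this covers the extended Rosenbrock and Powell singular functions tested in [11]. It also covers lattices of identical quartic double wells with arbitrary bounded bilinear couplings and linear terms.*

**REMARK 13** *The periodic, maximum and average rules satisfy $\varphi_t-f(x_t)\le q^2\tau$. For these rules, once the value in Theorem 9 is reached, all later iterates have $f\le f^*+3\epsilon n+q^2\tau$.*

**REMARK 14** *Unlike the algorithm of [11], Table 1 has no forcing term and never reduces $\tau$. One may reduce $\tau$ after $n$ consecutive failures. This adds at most $(T+1)(1-p)^n$ to the failure probability, with $p$ as in Lemma 7.*

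**REMARK 15** *Neither the random start nor the large dimension can be dropped. In the example of Theorem 11, the start $x_0=0$ is never left. For $n=2$, a start in $[0,1/100]^2$ keeps $F<1/25$, and the pair stays trapped for every $q$.*

**REMARK 16** *Our thresholds for $n$ and $q$ are far too large to explain the experiments with $q\le20$ in [11]. We do not know the best exponent in (6), or whether **A3** can be removed.*
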